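# Sharp Rank Hierarchy for PAC-Bayesian Transportation

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian transportation bound of Miyaguchi (2019) certifies a deterministic predictor by moving a posterior onto it along a flow. That paper uses a linear contraction and leaves open whether other flows do better. We determine how much better they can do. Say that a flow has *rank* at most $J$ if each of its trajectories lies in a $J$-dimensional affine subspace. For Lipschitz losses with $d$ parameters and fixed $J$, the best such flow, used with the best prior, misses the optimal uniform rate by a factor of order $d^{1/(2J+2)}$ in the worst case. We determine the factor jointly in $d$ and $J$ up to absolute constants. In particular, rank $\Theta(\log d)$ is necessary and sufficient for the optimal rate. As an example, on the $\ell_1$ ball a single contraction costs at least order $d^{1/4}$, whereas $O(\log d)$ contractions cost $O(\sqrt{\log d})$.

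## 1 INTRODUCTION

A learner chooses a predictor $f$ by looking at its empirical risk on a sample $S$, but is judged by its true risk. Learning theory therefore seeks upper bounds on the deviation
$$\Delta_S(f):=\text{true risk of }f-\text{empirical risk of }f$$
that remain valid when $f$ depends on $S$.

The transportation bound (Miyaguchi, 2019) provides such a bound. One chooses a flow of posteriors ending at the point mass on $f$, and pays for its length, weighted by the square root of the Kullback–Leibler (KL) divergence from a prior. This has two attractions.

- **(A1)** The cost can be finite although the KL divergence of the endpoint is infinite.
- **(A2)** No nets or trees have to be built. A single linear contraction, which shrinks the noise towards $f$, already recovers a known bound for neural networks up to a logarithmic factor.

Miyaguchi concludes by asking for the optimal flow and suggesting that it may tighten the bound. This raises two issues.

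- **(I1)** How much is lost by using a linear contraction? Can a better prior or noise distribution make up for it?
- **(I2)** How complicated must a flow be before no further improvement is possible?

We settle both in the worst case over Lipschitz losses. Our contributions are the following.

- **(C1)** We construct learning problems on which every flow of fixed rank $J$, under every prior, overestimates the largest deviation by a factor of order $d^{1/(2J+2)}$.
- **(C2)** We show that $J$ successive linear contractions match this lower bound, with constants independent of $J$. With $O(\log d)$ contractions, the transportation bound attains the optimal rate on every model.
- **(C3)** We show that a polynomial loss already occurs on the $\ell_1$ ball.

Section 2 sets up the problem. Section 3 states the main results, compares them with earlier work and sketches the proofs. Section 4 treats the $\ell_1$ ball, and Section 5 concludes. Complete proofs are in the appendix.

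## 2 PROBLEM SETTING

We first recall the transportation bound, and then define the quantities to be estimated.

### 2.1 The Transportation Bound in a Nutshell

Let $\ell(x,z)$ be a loss, differentiable in the parameter $x\in\mathbb R^d$. Let $S\sim P^n$ have empirical distribution $P_S$. Put $\Delta(x,z)=P\ell(x)-\ell(x,z)$, so that $\Delta_S=P_S\Delta$, and assume $|\nabla\Delta|\le L$.

A *flow from $Q_0$ to $f$* is a time-dependent vector field $\mu$ together with a random, locally absolutely continuous trajectory satisfying
$$\dot x_t=\mu_t(x_t),\qquad x_0\sim Q_0,\qquad x_t\to f\ \text{ almost surely as }t\to\infty .$$
Write $Q_t$ for the law of $x_t$. Miyaguchi also allows vector fields with auxiliary randomness. His bound depends only on $Q_t$ and the mean field, so we always work with the trajectories of the mean field.

The two velocities of a flow are given by
$$W_t^2=Q_t|\mu_t|^2,\qquad V_t^2=Q_t\,\tfrac{P+P_S}{2}\langle\mu_t,\nabla\Delta\rangle^2\le L^2W_t^2 .$$
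Fix a prior $U$, and let $\kappa=\ln(1/\delta)+\ln(e+\ln^2(2n^2))\ge1$. The integrated form of Theorem 1 of Miyaguchi (2019) says that, with probability $1-\delta$, all flows satisfy $\Delta_S(f)\le Q_0\Delta_S+\mathcal B(\mu)$, where
$$\mathcal B(\mu):=\frac2{\sqrt n}\int_0^\infty\Big(V_t\sqrt{\mathrm{KL}(Q_t,U)+\kappa}+LW_t\Big)\,dt. \tag{1}$$

**Our Focus.** We ask how small (1) can be made when the prior and the initial distribution are arbitrary, but the shape of the trajectories is restricted.

### 2.2 Mathematical Formulation

**Conventions.** The norm $|\cdot|$ is Euclidean. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. A subscript $J$ allows dependence on $J$.

**Basic Notation and Assumptions.** A *model* is a compact set $T\subset\mathbb R^d$ with at least two points. It contains the predictors to be certified, and flows may leave it. Its diameter, Gaussian width and effective dimension are
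$$D=\operatorname{diam}T,\qquad w=\mathbb E_{\zeta\sim\mathcal N(0,I)}\sup_{f\in T}\langle\zeta,f\rangle,\qquad d_*=\max\{1,w^2/D^2\}.$$
We have $D/\sqrt{2\pi}\le w\le D\sqrt d$, so $1\le d_*\le d$.

Define the costs
$$\mathcal C_V=\int_0^\infty V_t\sqrt{1+\mathrm{KL}(Q_t,U)}\,dt,\qquad \mathcal C_W=\int_0^\infty W_t\sqrt{1+\mathrm{KL}(Q_t,U)}\,dt .$$
They are invariant under changes of time. They satisfy $\mathcal C_V\le L\,\mathcal C_W$ and
$$\frac{2\,\mathcal C_V}{\sqrt n}\le\mathcal B(\mu)\le\frac{4L}{\sqrt n}\Big(\mathcal C_W+\sqrt\kappa\int_0^\infty W_t\,dt\Big). \tag{2}$$

**Problem Statement.** The benchmark for a uniform bound over $T$ is $Lw/\sqrt n$ (see Proposition 6). The *overhead* of a class of flows in dimension $d$ is
$$\sup_{T,P,\ell}\ \frac1{Lw}\ \inf_{U,Q_0}\ \sup_{f\in T}\ \inf_\mu\ \sup_S\ \mathcal C_V, \tag{3}$$
where $\mu$ ranges over the flows from $Q_0$ to $f$ in the class. Note that the prior may depend on the model, the loss and the data distribution.

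## 3 MAIN RESULT

Section 3.1 introduces the rank of a flow. Section 3.2 states the matching bounds, and Section 3.3 relates them to earlier work.

### 3.1 Rank of a Posterior Flow

**Definition (Rank).** A flow has rank at most $J$ if almost every trajectory lies in an affine subspace of dimension at most $J$. The subspace may depend on the trajectory.

The posteriors themselves may be full-dimensional. The following flows all have low rank.

- A *linear contraction* $\mu_t(x)=a-x$ has rank one, whatever the initial distribution.
- A succession of $J$ linear contractions has rank at most $J$. So does a flow along polynomial curves of degree $J$.
- A flow $x_t=\alpha_tf+\sigma_tx_0$ with scalar schedules has rank at most two.
- Contracting each layer of a $J$-layer network to its target on a separate schedule has rank at most $J$.

The overhead is described by the function
$$\Phi_J(a):=\frac{R}{\min\{J,\,1+\ln R\}},\qquad R=a^{1/(2J+2)},\quad a\ge1 .$$
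It is nondecreasing in $a$, and $\Phi_J(a)\asymp_Ja^{1/(2J+2)}$.

### 3.2 The Rank Hierarchy

**Theorem 1 (Lower bound).** *Let $J,p\ge1$ be integers and let $d\ge C^Jp$. There are a finite model $T\subset\mathbb R^d$ with $d_*\ge p$, a distribution $P$, and a smooth loss with $|\ell|\le1$ and $L=1$, with the following properties.*

1. *For $n\ge d$, we have $\mathbb E\max_{f\in T}\Delta_S(f)\asymp w/\sqrt n$.*
2. *Let $U$ and $Q_0$ be arbitrary. For at least half of the predictors $f\in T$, every flow of rank at most $J$ from $Q_0$ to $f$ satisfies, on every sample,*
$$\mathcal C_V\gtrsim\Phi_J(d/p)\,w .$$

**Theorem 2 (Upper bound).** *For every model $T$ there are $U$ and $Q_0$, depending only on $T$, with the following property. For every $J\ge1$ and $f\in T$, some succession of at most $J$ linear contractions carries $Q_0$ to $f$ with*
$$\mathcal C_W\lesssim\Phi_J(d/d_*)\,w,\qquad\int_0^\infty W_t\,dt\le12D .$$
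*Consequently, for every loss,*
$$\mathcal B(\mu)\lesssim\frac L{\sqrt n}\Big(\Phi_J(d/d_*)\,w+D\sqrt\kappa\Big).$$

The proofs are in Appendices A and B. Taking $p=1$ gives the answer to (I1) and (I2).

**Corollary 3 (Rank hierarchy).** *For $d\ge C^J$, the overhead of flows of rank at most $J$ is $\asymp\Phi_J(d)$. The overhead stays bounded as $d\to\infty$ if and only if $J=\Omega(\ln d)$.*

**Remark (Interpretation).** For $J=1$ we have $\Phi_1(d/d_*)\,w\asymp\sqrt{w\cdot D\sqrt d}$. In the worst case, then, a linear contraction certifies the geometric mean of the true complexity $w$ and the parameter-counting bound $D\sqrt d$. Further ranks reduce the overhead from $d^{1/4}$ to $d^{1/6}$, $d^{1/8}$ and so on.

Theorem 1 uses only the first term of (1), so changing the metric in the second term does not help. The flow may also be chosen after seeing the data. Finally, the hard predictors are ones that a learner meets. In our example, the empirical risk minimizer with random tie-breaking is uniform on $T$ by symmetry.

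**Remark (Data-dependent starting point).** In his application, Miyaguchi lets $Q_0$ depend on $f$, bounds $Q_0\Delta_S$ by a conventional PAC-Bayesian bound, and then contracts. For losses of range $LD$, this corresponds to the cost
$$LD\sqrt{1+\mathrm{KL}(Q_0,U)}+\mathcal C_V. \tag{4}$$
This freedom is worth exactly one unit of rank.

**Corollary 4.** *Use the cost (4) in (3), and let $Q_0$ depend on $f$. For fixed $J$ and large $d$, the overhead of rank $J$ is $\asymp_Jd^{1/(2J+4)}$. In particular, a conventional bound followed by one linear contraction has overhead $\asymp d^{1/6}$.*

**Remark (Dimension-free rates).** The derivative of $Q_t\Delta_S$ is always at most $\sqrt2V_t$, so one may cap the entropy at $n$. The hierarchy then becomes a hierarchy of convergence rates.

**Corollary 5.** *Replace $1+\mathrm{KL}$ by $\min\{1+\mathrm{KL},n\}$ in $\mathcal C_V$, and take the supremum of (3) over $d$. For fixed $J$ and large $n$, the overhead of rank $J$ is $\asymp_Jn^{1/(2J)}$.*

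Thus rank $J$ certifies the rate $Lw\,n^{-1/2+1/(2J)}$, and in general no better. For rank one, this does not tend to zero.

**Remark (Optimality of the benchmark).** With $J=\lceil\ln(ed)\rceil$, Theorem 2 gives $\mathcal B\lesssim L(w+D\sqrt\kappa)/\sqrt n$. The width term cannot be improved on any model, by any method. This is a routine consequence of a theorem of Talagrand, which we record for completeness.

**Proposition 6.** *For every model $T$, there are $P$ and a smooth loss with $L=1$ such that $\liminf_{n}\sqrt n\,\mathbb E\sup_{f\in T}\Delta_S(f)\gtrsim w$.*

Corollaries 4 and 5 and Proposition 6 are proved in Appendix C.

### 3.3 Comparison with Existing Bounds

**Chaining Bounds.** Unrestricted chaining attains the Gaussian width (Talagrand, 1987). Audibert and Bousquet (2007) combined generic chaining with PAC-Bayesian analysis, and Asadi et al. (2018) chained mutual information. Liu (2025) and Zadik (2026) give information-theoretic and Bayesian proofs of Talagrand's theorem, and Li and Xu (2026) give pointwise multiscale bounds.

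These works do not restrict the shape of the path of approximations. The case $J\asymp\ln d$ of Theorem 2 carries the known sharpness of chaining over to flows. To our knowledge, the lower bound and the dependence on $J$ are new.

**Other Limitations and Other Routes.** Livni and Moran (2020) show that PAC-Bayesian bounds cannot certify the learning of thresholds. Nagarajan and Kolter (2019) limit de-randomized bounds through failures of uniform convergence. In our examples, uniform convergence holds and the transportation bound can certify it, so the loss is due to the flow alone. Closer in spirit is the result of Blum et al. (2020) on certified robustness, that any noise which hides a family of shifts must be large.

Deterministic predictors can also be handled by changing the divergence (Amit et al., 2022; Beck et al., 2026) or by using smoothness (Lemire Paquin et al., 2026). Our lower bound does not address those methods.

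**Traps and Linear Independence (Proof Sketch).** The hard model is a tree whose levels occupy orthogonal blocks of coordinates. Deeper levels have shorter edges and carry more information. Such trees are standard in the theory of majorizing measures. Attaching an independent random term of the loss to each point of a packing follows Feldman (2016).

Suppose a particle is still travelling at the scale of level $i$, but is already correlated with a deeper component of its target. It then lies in a set of tiny prior mass, which we call a *trap*, and it pays the entropy of a fine scale over the length of a coarse one. To avoid all traps, it must acquire the components one at a time. Its positions then form an almost triangular matrix, so they are linearly independent. A trajectory of low rank must therefore cross a trap.

For the upper bound, we follow $J-1$ links of a generic chain. We finish with a Gaussian contraction, whose entropy is controlled by the coding bound discussed by Mourtada (2023).

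## 4 DE-RANDOMIZING $\ell_1$-CONSTRAINED PREDICTORS

The model of Theorem 1 is built for the purpose. For successions of contractions, the same exponents appear on a standard model.

**Theorem 7 ($\ell_1$ ball).** *Let $d\ge C^J$. For every $U$ and $Q_0$ there is $f$ with $\|f\|_1\le1$ such that the following holds. Every flow from $Q_0$ to $f$ whose trajectories are polygonal lines with at most $J$ edges satisfies*
$$\mathcal C_W\gtrsim d^{1/(2J+2)}/J .$$

The proof is in Appendix D. The $\ell_1$ ball has $w\le\sqrt{2\ln 2d}$, so Theorem 2 shows that the exponent is sharp.

The velocity $V_t$ depends on the unknown $P$, and the general way to make (1) computable is to replace it by $LW_t$. With one contraction, the resulting bound on the $\ell_1$ ball is at least of order $Ld^{1/4}/\sqrt n$. With $O(\log d)$ contractions, it is at most of order $L\sqrt{(\ln d+\kappa)/n}$. The dependence of the certified sample size on the dimension thus drops from $\sqrt d$ to $\ln d$.

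Theorem 7 also applies to the exact velocity in linear prediction. Let $\ell(x,z)=\langle x,z\rangle$ with $z$ uniform on $\{\pm1\}^d$. Then $V_t^2\ge W_t^2/2$, so the first term of (1) alone is $\gtrsim d^{1/(2J+2)}/(J\sqrt n)$. The expected largest deviation is at most $\sqrt{2\ln(2d)/n}$.

## 5 CONCLUDING REMARKS

We have determined how far the choice of flow can improve the transportation bound for Lipschitz losses. The worst-case gain over a single contraction is polynomial in the dimension. Obtaining all of it requires trajectories that span order $\log d$ dimensions, even with the best prior.

Two questions remain. The loss in Theorem 1 is not convex, and we do not know whether the same theorem holds for convex losses. We also do not know whether Theorem 7 extends from polygonal flows to all flows of rank $J$.

---

The appendix proves Theorem 1 (Section A), Theorem 2 (Section B), the remaining statements of Section 3 (Section C) and Theorem 7 (Section D). Besides textbook inequalities (Vershynin, 2018), we use four known results.

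- **(F1) Donsker–Varadhan inequality.** For bounded measurable $\varphi$, we have $Q\varphi\le\mathrm{KL}(Q,U)+\ln Ue^\varphi$.
- **(F2) Majorizing measures** (Talagrand, 2021, Theorem 2.10.1). There are sets $T_k\subset T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$ such that $\sup_{f\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(f,T_k)\lesssim w$.
- **(F3) Gaussian coding** (McMullen, 1991; Mourtada, 2023, Proposition 3.2). The upper envelope of the densities of $\mathcal N(m,\sigma^2I)$, $m\in\operatorname{conv}T$, has integral at most $e^{w/\sigma}$. Its normalization $\nu_\sigma$ therefore satisfies $\mathrm{KL}(\mathcal N(m,\sigma^2I),\nu_\sigma)\le w/\sigma$ for all such $m$.
- **(F4) Ultrametric subsets** (Talagrand, 1987; see Mendel and Naor, 2013, Section 1.1.1). Every finite subset of $\mathbb R^d$ has a subset of comparable Gaussian width that carries an ultrametric $\rho$ with $\rho(x,y)\le|x-y|\le C\rho(x,y)$.

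## A COMPLETE PROOF OF THEOREM 1

We build the model and the loss, define the traps, and show that a trajectory of low rank cannot avoid them. The parameters are chosen last.

### A.1 Model and Loss

**Lemma 8 (Codebooks).** *Let $k$ be a sufficiently large integer and let $16k\le M\le k^4$. There is a set of $2^k$ unit vectors in $\mathbb R^M$, at mutual distance at least $1$, with the following property. For all $y\in\mathbb R^M$ and $t\ge0$, the fraction of its members $v$ with $|\langle y,v\rangle|>t|y|/\sqrt M$ is at most $2e^{-t^2/2}+e^{-k/4}$.*

*Proof.* Draw the vectors independently and uniformly from $\{\pm M^{-1/2}\}^M$. By Hoeffding's inequality, some pair has inner product above $1/2$ with probability at most $4^ke^{-M/8}=o(1)$.

By the same inequality, each set $\{v:|\langle y,v\rangle|>t|y|/\sqrt M\}$ has probability at most $2e^{-t^2/2}$. Such a set is a disjoint union of two half-spaces, and half-spaces have VC dimension $M+1$. By the VC uniform law of large numbers, the largest error of the empirical fractions has expectation at most $C\sqrt{M2^{-k}}=o(e^{-k/4})$. Markov's inequality completes the proof. ∎

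Fix integers $b\ge256$, $g\ge1$ and $N\ge\max\{J,g\}$. Let $K$ be a large absolute integer. For $0\le j\le N$, set
$$r_j=b^{-j},\qquad k_j=K(N+1)p\,b^{2j},\qquad M_j=64J^2b^{2\min\{j,g\}}k_j .$$
Since $64J^2\le k_j^2$ and $b^{2j}\le k_j$, we have $16k_j\le M_j\le k_j^4$.

Take disjoint blocks of coordinates of sizes $M_j$, with orthogonal projections $\Pi_j$. They fit into $\mathbb R^d$ provided that
$$128KJ^2(N+1)\,p\,b^{2(N+g)}\le d. \tag{5}$$
In block $j$, place a codebook $\mathcal V_j$ of size $2^{k_j}$ from Lemma 8.

A *node of level $i$* is a point $\sum_{j\le i}r_jv_j$ with $v_j\in\mathcal V_j$. Its ancestors are its partial sums. Let $T$ be the set of nodes of level $N$, so that $1\le D\le3$. Gaussian width is additive under Minkowski sums. Sudakov's minoration and the Gaussian maximal inequality therefore give
$$w\asymp\sum_jr_j\sqrt{k_j}=(N+1)\sqrt{k_0}. \tag{6}$$
In particular, $d_*\ge p$ when $K$ is large.

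Give each node $u$ of level $i$ the open ball of radius $r_i/2$ about it. Sibling nodes, including any two nodes of level $0$, have disjoint balls. The balls of the strict descendants of $u$ lie within distance $2r_{i+1}\le r_i/128$ of $u$. Hence the annuli
$$\{x:\ r_i/128<|x-u|<r_i/2\},$$
taken over all nodes, are pairwise disjoint.

Choose a smooth nonincreasing function $\psi$ with $|\psi'|\le1$ that is constant on $[0,1/128]$, vanishes on $[1/2,\infty)$, and has $\psi'=-1$ on $[1/64,1/4]$. Then $1/5\le\psi(0)\le1/2$. An observation $z$ consists of an independent uniform sign $z_u$ for each node, and the loss is
$$\ell(x,z)=\sum_{i=0}^N\ \sum_{u\text{ of level }i}z_u\,r_i\,\psi\big(|x-u|/r_i\big).$$
This loss is smooth, $|\ell|\le1$, and $\Delta=-\ell$. At each point at most one summand has a nonzero gradient. Hence $L=1$, and $|\langle y,\nabla\Delta(x,z)\rangle|$ does not depend on $z$ for any $x,y$. In particular, $V_t$ does not depend on the sample.

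*Proof of part 1.* Let $\bar z_u$ be the sample mean of $z_u$. If $f\in T$ has ancestors $u_0,\dots,u_N=f$, then
$$\Delta_S(f)=-\psi(0)\sum_jr_j\bar z_{u_j}.$$
Level $j$ has at most $2^{2k_j}$ nodes, so $\mathbb E\max_T\Delta_S\lesssim\sum_jr_j\sqrt{k_j/n}\asymp w/\sqrt n$.

For the converse, we claim that the maximum of $2^k$ independent means of $n\ge k$ signs has expectation $\gtrsim\sqrt{k/n}$. Set one mean aside, and split the signs of each other mean into $k$ groups of size at least $\lfloor n/k\rfloor$. With probability at least $1/2$, one of these means has all its group sums nonnegative. The first such mean has conditional expectation $\gtrsim\sqrt{k/n}$. Selecting it when it exists, and the reserved mean otherwise, proves the claim.

Now descend the tree, always choosing the child with the smallest $\bar z_u$. Each step examines fresh independent variables, and $k_j\le d\le n$. This gives $\mathbb E\max_T\Delta_S\gtrsim\sum_jr_j\sqrt{k_j/n}$. ∎

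### A.2 Traps

Let $f=\sum_jr_jv_j\in T$ have ancestors $u_i$, and put $\varepsilon=1/(8J)$. Let $B_i$ be the closed ball of radius $r_i/4$ about $u_i$. These balls are nested. For $0\le i\le N-g$, define the *trap*
$$E_i=\{x\in B_i:\ |\langle x,v_j\rangle|>\varepsilon r_j\text{ for some }j\ge i+g\},$$
and set
$$\varphi=\max_{0\le i\le N-g}\ \frac{k_{i+g}}8\,\mathbf 1_{E_i}.$$

**Lemma 9 (Traps have small prior mass).** *For any $U$ and $Q_0$, at least half of the predictors $f\in T$ satisfy $Q_0(B_0)\le1/2$ and*
$$Q\varphi\le1+\mathrm{KL}(Q,U)\quad\text{for all }Q. \tag{7}$$

*Proof.* Draw $f$ uniformly, and fix $x$ and $i$. If $x\in E_i$, then some $j\ge i+g$ satisfies both $|\Pi_jx|\le r_i/4$ and $|\langle x,v_j\rangle|>\varepsilon r_j$. Thus $|\langle\Pi_jx,v_j\rangle|>t|\Pi_jx|/\sqrt{M_j}$, where
$$t^2=16\varepsilon^2(r_j/r_i)^2M_j=16k_{i+g}.$$
Lemma 8 and a union bound over $j$ give $\Pr_f(x\in E_i)\le3(N+1)e^{-k_{i+g}/4}$.

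The $2^{k_0}$ possible balls $B_0$ are disjoint. Integrating over $x$, we obtain
$$\mathbb E_f\Big[Q_0(B_0)+\sum_ie^{k_{i+g}/8}\,U(E_i)\Big]\le2^{-k_0}+3(N+1)^2e^{-k_0/8}\le\tfrac14,$$
since $k_0\ge K(N+1)$. The bracket is therefore at most $1/2$ for at least half of the predictors. For these, $Q_0(B_0)\le1/2$ and $Ue^\varphi\le3/2$, so (F1) gives (7). ∎

### A.3 Avoiding Traps Requires Rank

Level $i$ has an *inner shell* $\{r_i/64\le|x-u_i|\le r_i/32\}$ and an *outer shell* $\{r_i/5\le|x-u_i|\le r_i/4\}$. Given an affine subspace $A\ni f$, call a level $i\le N-g$ *free* if both of its shells contain a point of $A\setminus E_i$.

**Lemma 10 (Rank lemma).** *If $\dim A\le J$, then at most $(J-1)g$ levels are free.*

*Proof.* Suppose not. Then some residue class modulo $g$ contains $J$ free levels $i_1<\dots<i_J$. Put $i_0=i_1$.

Choose $a_0\in A\setminus E_{i_0}$ in the outer shell of level $i_0$. For $1\le t\le J$, choose $a_t\in A\setminus E_{i_t}$ in the inner shell of level $i_t$. The $J+1$ vectors $y_t=f-a_t$ lie in a linear space of dimension at most $J$. We show that they are linearly independent.

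Let $j_s=i_s+g$, and define the linear functionals
$$\lambda_0(y)=\frac{\langle y,y_0\rangle}{|y_0|^2},\qquad\lambda_s(y)=\frac{\langle y,v_{j_s}\rangle}{r_{j_s}}\quad(1\le s\le J).$$
We compare the matrix $X_{ts}=\lambda_s(y_t)$ with the triangular matrix $Y_{ts}=\mathbf 1\{t\le s\}$, where $0\le t,s\le J$. Clearly $X_{00}=1$. The other entries fall into three groups.

- *Entries with $s\ge\max\{t,1\}$.* Here $j_s\ge i_t+g$. Since $a_t\in B_{i_t}\setminus E_{i_t}$ and $\lambda_s(f)=1$, we have $|X_{ts}-1|\le\varepsilon$. These errors sum to at most $1/8$ in each row.
- *Entries with $1\le s<t$.* Here $j_s\le i_t$, so $f-u_{i_t}$ is orthogonal to $v_{j_s}$. Hence $|X_{ts}|\le b^{-(i_t-j_s)}/32$. The numbers $i_t-j_s$ are distinct nonnegative integers, so these errors sum to at most $1/16$ in each row.
- *Entries with $s=0<t$.* Since $|f-u_i|\le r_i/128$ for every $i$,
$$|X_{t0}|\le\frac{|y_t|}{|y_0|}\le\frac{1/32+1/128}{1/5-1/128}<\frac14 .$$

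In the maximum row-sum norm, $\|X-Y\|\le7/16$. The inverse of $Y$ has $1$ on the diagonal, $-1$ just above it and $0$ elsewhere, so $\|Y^{-1}\|=2$. Thus $\|Y^{-1}(X-Y)\|<1$, and $X$ is invertible. The vectors $y_t$ are therefore independent, a contradiction. ∎

### A.4 Cost of a Low-Rank Flow

*Proof of part 2.* Take $f$ as in Lemma 9, and a flow of rank at most $J$ from $Q_0$ to $f$. By (7), the Cauchy–Schwarz inequality and Tonelli's theorem,
$$\mathcal C_V\ge\int_0^\infty V_t\sqrt{Q_t\varphi}\,dt\ge\mathbb E\int_0^\infty|\langle\dot x_t,\nabla\Delta(x_t)\rangle|\sqrt{\varphi(x_t)}\,dt. \tag{8}$$

With probability at least $1/2$, the trajectory starts outside $B_0$. Fix such a trajectory, and an affine subspace $A$ of dimension at most $J$ that contains it. Since $A$ is closed, $f\in A$. By Lemma 10, at least
$$(N-g+1)-(J-1)g=N+1-Jg$$
of the levels $0,\dots,N-g$ are not free.

Let $i$ be such a level. One of its shells meets $A$ only inside $E_i$. The distance $\rho_t=|x_t-u_i|$ starts above $r_i/4$ and has limit at most $r_i/128$. It therefore crosses the whole width of that shell, which is at least $r_i/64$.

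While the trajectory is in this shell, $|\langle\dot x_t,\nabla\Delta\rangle|=|\dot\rho_t|$ and $\varphi\ge k_{i+g}/8$. The shell thus contributes at least
$$\frac{r_i}{64}\sqrt{\frac{k_{i+g}}8}\ge\frac{b^g\sqrt{k_0}}{200} \tag{9}$$
to the last time integral in (8). Shells of different levels are disjoint, so (6) yields
$$\mathcal C_V\gtrsim\frac{N+1-Jg}{N+1}\,b^g\,w. \tag{10}$$

It remains to choose the parameters. Let $R=(d/p)^{1/(2J+2)}$, and let $c$ be a small absolute constant. The hypothesis $d\ge C^Jp$ gives $R\ge C^{1/4}$, so we may assume $cR\ge256^2$.

- If $J\le1+\ln R$, take $g=1$, $N=J$ and $b=\lfloor cR\rfloor$. The factor multiplying $w$ in (10) is $b/(J+1)\gtrsim R/J$.
- If $J>1+\ln R$, take $b=256$, $g+1=\lfloor\log_b(cR)\rfloor$ and $N+1=J(g+1)$. The factor is $b^g/(g+1)\gtrsim R/(1+\ln R)$.

In both cases the factor is $\gtrsim\Phi_J(d/p)$. Also, $N+1\le2J^2$ and $b^{2(N+g)}\le(cR)^{2J+2}$. The left side of (5) is therefore at most $256KJ^4c^{2J+2}d$. For small $c$, this is at most $d$ for every $J$. ∎

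## B COMPLETE PROOF OF THEOREM 2

By scaling, assume $D=1$, so that $w\gtrsim1$ and $\sqrt{d_*}\asymp w$. We construct the prior, then a family of flows, and finally select a good member of the family.

### B.1 Noise and Prior

Take the sets $T_k$ from (F2), and let $\bar T_k=T_0\cup\dots\cup T_k$. Give each triple $(k,u,v)$ with $u,v\in\bar T_k$ the weight $\alpha_k=2^{-k-1}|\bar T_k|^{-2}$. The weights sum to one, and $\ln(1/\alpha_k)\lesssim2^k$. Define
$$\Gamma=\frac Id+\sum_{k,u,v}\alpha_k(v-u)(v-u)^\top,\qquad\text{so that }\operatorname{tr}\Gamma\le2 .$$
Let $Z=\tau G$, where $G\sim\mathcal N(0,\Gamma)$ and $\tau$ is independent and uniform on $[1,2]$. Then $\mathbb EZ=0$ and $\mathbb E|Z|^2\le5$. Write $Q(m,r)$ for the law of $m+rZ$.

**Lemma 11 (Prior).** *There is a prior $U$ with the following properties.*

1. *If $m$ lies on a segment joining two points of $\bar T_k$ and $2^{-k}\le r\le2$, then $1+\mathrm{KL}(Q(m,r),U)\lesssim2^k$.*
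2. *If $m\in\operatorname{conv}T$ and $0<r\le2$, then $1+\mathrm{KL}(Q(m,r),U)\lesssim w\sqrt d/r$.*

*Proof.* We take $U=(U_1+U_2)/2$. Both components first draw a scale $\rho$ uniformly from $[0,4]$. The posterior $Q(m,r)$ is the mixture of $\mathcal N(m,\rho^2\Gamma)$ over $\rho$ uniform on $[r,2r]$. The KL divergence between these two laws of $\rho$ is $\ln(4/r)$.

For $U_1$, draw $(k,u,v)$ according to its weight. Draw $s$ uniformly from $\{0,1/n_k,\dots,1\}$, where $n_k=\lceil2^k/\sqrt{\alpha_k}\rceil$. Then sample from $\mathcal N(u+s(v-u),\rho^2\Gamma)$.

Let $m$ lie on the segment from $u$ to $v$, and let $m'$ be the nearest grid point. Since $\Gamma\succeq\alpha_k(v-u)(v-u)^\top$, we have $(v-u)^\top\Gamma^{-1}(v-u)\le1/\alpha_k$. For $\rho\ge2^{-k}$, this gives
$$\mathrm{KL}\big(\mathcal N(m,\rho^2\Gamma),\mathcal N(m',\rho^2\Gamma)\big)\le\frac1{2\rho^2n_k^2\alpha_k}\le\frac12 .$$
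The chain rule and data processing now yield
$$\mathrm{KL}(Q(m,r),U)\le\ln\frac{2(n_k+1)}{\alpha_k}+\ln\frac4r+\frac12\lesssim2^k .$$

For $U_2$, sample from the convolution $\nu_{\rho/\sqrt d}*\mathcal N(0,\rho^2(\Gamma-I/d))$. By (F3), the chain rule and data processing,
$$\mathrm{KL}(Q(m,r),U)\le\ln2+\ln\frac4r+\frac{w\sqrt d}r .$$
Since $w\gtrsim1$ and $r\le2$, the second claim follows. ∎

### B.2 Successive Contractions

Fix $f\in T$. Suppose $0\le r'<r$, $|m-f|\le r$ and $|m'-f|\le r'$. Consider the path
$$x_s=(1-s)(m+rZ)+s(m'+r'Z),\qquad0\le s\le1 .$$
It is the image of $x_0$ under the homothety with center $a=(rm'-r'm)/(r-r')$ and ratio $1-s+sr'/r$. Up to a change of time, it is therefore the linear contraction $\mu(x)=a-x$. We call it a *stage* from $Q(m,r)$ to $Q(m',r')$. Its velocity satisfies
$$W_s^2\le|m-m'|^2+5r^2\le9r^2. \tag{11}$$

Let $\pi_k$ be a point of $T_k$ nearest to $f$, and put $e_k=|f-\pi_k|+2^{-k}$. By (F2),
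$$\sum_k2^{k/2}e_k\lesssim w. \tag{12}$$
Given integers $0\le k_1\le\dots\le k_{J-1}$, define
$$(m_0,r_0)=(\pi_0,2),\qquad(m_j,r_j)=(\pi_{k_j},e_{k_j})\ \ (0<j<J),\qquad(m_J,r_J)=(f,0).$$
The initial distribution $Q_0=Q(\pi_0,2)$ does not depend on $f$.

Keep the index $0$. Then, for $j=1,\dots,J$ in turn, keep $j$ if $r_j$ is at most half the radius last kept. The index $J$ is always kept. Join consecutive kept indices by stages. This gives a flow from $Q_0$ to $f$ made of at most $J$ contractions. The kept radii sum to at most $4$, so $\int W_t\,dt\le12$ by (11).

Let $i<j$ be consecutive kept indices. Then $r_i\le2r_{j-1}$, because either $i=j-1$ or $j-1$ was discarded. If $j<J$, Lemma 11(1) and (11) bound the cost of this stage by $Cr_{j-1}2^{k_j/2}$. If $j=J$, Lemma 11(2) bounds it by
$$Cr_i\int_0^1\sqrt{\frac{w\sqrt d}{(1-s)r_i}}\,ds\lesssim d^{1/4}\sqrt{w\,r_{J-1}} .$$
Altogether,
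$$\mathcal C_W\lesssim\sum_{j=1}^{J-1}r_{j-1}2^{k_j/2}+d^{1/4}\sqrt{w\,r_{J-1}} . \tag{13}$$

### B.3 Choice of Levels

For $J=1$, (13) gives $\mathcal C_W\lesssim d^{1/4}\sqrt w\asymp(d/d_*)^{1/4}w$, as required.

For $J\ge2$, put
$$R=(d/d_*)^{1/(2J+2)},\qquad h=2\log_2R,\qquad q=\min\{J,\,1+\lfloor h/2\rfloor\}.$$
Then $R/q\lesssim\Phi_J(d/d_*)$. For $\theta\in\{q,\dots,2q-1\}$, consider the levels
$$k_j=\lceil\log_2d_*\rceil+j(\lceil h\rceil+3)-\theta,\qquad1\le j<J .$$
They are nonnegative because $\theta\le h+1$. We bound the terms of (13) in three groups.

*The term $j=1$.* Since $\theta\ge q$, it is $\lesssim\sqrt{d_*}\,R\,2^{-q/2}\lesssim wR/q$.

*The terms $2\le j<J$.* Their sum is at most $CR\sum_{j=1}^{J-2}2^{k_j/2}e_{k_j}$. Since $q\le\lceil h\rceil+3$, the $q$ values of $\theta$ give disjoint sets of levels. By (12), some $\theta$ makes this quantity $\lesssim wR/q$. We fix such a $\theta$.

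*The last term.* Using $J\ge q$ and $\log_2d=\log_2d_*+(J+1)h$, we get
$$k_{J-1}\ge\log_2d_*+(J-1)(h+3)-2q\ge\log_2d-2h+q-3 .$$
By (12), $r_{J-1}\lesssim w\,2^{-k_{J-1}/2}$. The last term is therefore at most
$$Cw\,(d\,2^{-k_{J-1}})^{1/4}\lesssim wR\,2^{-q/4}\lesssim wR/q .$$

This proves the bound on $\mathcal C_W$. The bound on $\mathcal B$ follows from (2). ∎

## C PROOFS OF THE REMAINING STATEMENTS OF SECTION 3

### C.1 Proof of Corollary 4

*Upper bound.* Normalize $D=1$, and take the flow of Appendix B with $J+1$ in place of $J$. If it has only one stage, use it unchanged, noting that $\mathrm{KL}(Q_0,U)\lesssim1$ by Lemma 11(1).

Otherwise, delete the first stage and start from its endpoint $Q(m_j,r_j)$. Since $r_{j-1}\ge r_0/2=1$, Lemma 11(1) gives
$$\sqrt{1+\mathrm{KL}(Q(m_j,r_j),U)}\lesssim r_{j-1}2^{k_j/2},$$
which is a term of (13). In both cases, (4) is $\lesssim Lw\,\Phi_{J+1}(d)$.

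*Lower bound.* Use Appendix A with $p=g=1$, $N=J+1$ and $b=\lfloor c_Jd^{1/(2J+4)}\rfloor$, where $c_J$ is small enough for (5). Given $U$, choose $f$ satisfying (7). Let $Q_0$ be arbitrary.

Every $x\in B_1$ has $\langle x,v_1\rangle\ge3r_1/4$, so $B_1\subset E_0$. If $Q_0(B_1)\ge1/2$, then (7) gives $1+\mathrm{KL}(Q_0,U)\ge b^2k_0/16$.

Otherwise, with probability at least $1/2$ the trajectory starts outside $B_1$ and crosses the shells of levels $1,\dots,J$. By Lemma 10, one of these levels is not free. Then (8) and (9) give $\mathcal C_V\gtrsim b\sqrt{k_0}$.

In both cases, (4) is $\gtrsim b\sqrt{k_0}\gtrsim_Jbw$. ∎

### C.2 Proof of Corollary 5

*Upper bound.* In Section B.2, take $k_j=j\lceil(\log_2n)/J\rceil$. By (12), the stages before the last cost $\lesssim n^{1/(2J)}w$ in total. With the cap, the last stage costs at most $6r_{J-1}\sqrt n$. This is also $\lesssim n^{1/(2J)}w$, because $r_{J-1}\lesssim w\,n^{-(J-1)/(2J)}$. Multiplying by $L$ bounds the capped $\mathcal C_V$.

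*Lower bound.* Use Appendix A with $p=g=1$, $N=J$ and $b=\lfloor c_Jn^{1/(2J)}\rfloor$, where $c_J$ is small enough that $k_N\le n$. Take any $d$ satisfying (5). Then $\varphi\le n$, so (8) and (10) hold for the capped cost. ∎

### C.3 Proof of Proposition 6

Apply (F4) to a finite subset of $T$ of width at least $w/2$. This gives a finite set $A\subset T$ of width $\gtrsim w$, with an ultrametric $\rho$. Let $[x]_k$ be the class of $x\in A$ under the equivalence relation $\rho\le2^k$. With independent uniform signs, put
$$\ell(x,z)=\frac18\sum_k2^kz_{k,[x]_k},$$
where $k$ runs over a finite interval of integers covering all the scales of $\rho$.

Suppose $2^k<\rho(x,y)\le2^{k+1}$. Then $\ell(x,z)-\ell(y,z)$ has absolute value at most $2^{k-1}\le|x-y|/2$. Its variance is at least $4^k/32\gtrsim|x-y|^2$.

Extend each $\ell(\cdot,z)$ to a $\frac12$-Lipschitz function on $\mathbb R^d$. Mollify it at a scale small enough to preserve the variance bound up to a constant. Then $|\nabla\Delta|\le1$. The central limit theorem on the finite set $A$ and the Sudakov–Fernique inequality give the claim. ∎

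## D PROOF OF THEOREM 7

The cost $\mathcal C_W$ scales linearly under dilations. It therefore suffices to find $f$ with $\|f\|_1=J+1$ for which every admissible flow has $\mathcal C_W\gtrsim d^{1/(2J+2)}$.

### D.1 Random Sparse Target

Let $b=\lfloor c\,d^{1/(2J+2)}\rfloor\ge4$. Put $q=10^6b^2$, $k_j=b^{2j}$ and $r_j=b^{-j}$ for $0\le j\le J$. Block $j$ consists of $k_j$ groups of $q$ coordinates. For small $c$, the blocks use at most $2\cdot10^6b^{2J+2}\le d$ coordinates.

In each group of block $j$, independently choose one coordinate uniformly, and give it the value $1/k_j$. All other coordinates of $f$ are zero. Then $\|f\|_1=J+1$, and the part of $f$ in block $j$ has Euclidean norm $r_j$.

Call a coordinate $l$ of block $j$ *heavy* for $x$ if $|x_l|\ge1/(40k_j)$. For $1\le j\le J$, let $E_j$ be the set of points $x$ with $|x-f|\le r_{j-1}/4$ for which at least $k_j/4$ chosen coordinates of block $j$ are heavy.

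Fix $x$. It can belong to $E_j$ only if its part in block $j$ has norm at most $r_{j-1}/4+r_j\le r_{j-1}$. In that case it has at most $1600b^2k_j$ heavy coordinates there. The number of chosen heavy coordinates is then a sum of independent indicators, with mean at most $1600b^2k_j/q\le e^{-5}k_j/4$. Chernoff's bound $\Pr(X\ge t)\le(e\,\mathbb EX/t)^t$ gives $\Pr_f(x\in E_j)\le e^{-k_j}$.

Looking at block $0$ also gives $\Pr_f(|x-f|\le1/4)\le1/q$. By averaging, some $f$ satisfies
$$Q_0\{x:|x-f|\le\tfrac14\}+\sum_{j=1}^Je^{k_j/2}\,U(E_j)\le\tfrac12 .$$
Fix this $f$, and put $\varphi=\max_j(k_j/2)\mathbf 1_{E_j}$, so that $Ue^\varphi\le3/2$. As in (8),
$$\mathcal C_W\ge\mathbb E\int_0^\infty|\dot x_t|\sqrt{\varphi(x_t)}\,dt. \tag{14}$$

### D.2 A Long Edge Lies Mostly in a Trap

With probability at least $1/2$, the trajectory starts at distance greater than $1/4$ from $f$. It then meets all the $J+1$ spheres $\{|x-f|=r_j/4\}$, so one edge meets two of them. By continuity, that edge contains a segment from a point $y$ on sphere $j$ to a point on sphere $j-1$, for some $j\ge1$. The segment has length at least $r_{j-1}/8$. By convexity, it stays within $r_{j-1}/4$ of $f$. Parametrize it affinely by $s\in[0,1]$, starting at $y$.

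Since $|y-f|^2=1/(16k_j)$, at least $3k_j/4$ chosen coordinates of block $j$ satisfy $y_l\ge1/(2k_j)$. Call them *good*. Each good coordinate is an affine function of $s$, so it fails to be heavy on a set of measure at most
$$\frac{2/40}{1/2-1/40}<\frac18 .$$
By Markov's inequality, at least half of the good coordinates are heavy, except on a set of measure at most $1/4$. Since $3k_j/8\ge k_j/4$, at least three quarters of the segment lies in $E_j$.

The time integral in (14) along this trajectory is therefore at least
$$\frac34\cdot\frac{r_{j-1}}8\sqrt{\frac{k_j}2}\ge\frac b{16}.$$
Hence $\mathcal C_W\ge b/32$, which proves the theorem. ∎
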